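# SHARP LIMITS OF DEFORMATION STABILITY ON THE SOBOLEV SPACES $W^{1,q}$ FOR CONVOLUTIONAL NETWORKS BUILT FROM ODD-DEGREE B-SPLINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koller, Großmann, Mönich, and Boche bounded the effect of a deformation on the features of a deep convolutional neural network (DCNN) by the $L^2$-norm of the input gradient, and they proposed frames built from B-splines. We ask whether their bound extends from $L^2$ to $L^q$. For B-splines of odd degree, in every dimension, we determine the order of the best constant as a function of $q$, the depth $m$, and the upper frame bound $B\le1$. For $B=1$, the infinitely deep network obeys the bound if and only if $q=2$. For $B=1$ and $q>2$, the constant grows like $V(m)^{1/2-1/q}$, where $V(m)$ is of order $\sqrt m$, $m/\log m$, or $m$, depending on dimension and degree. This growth already occurs for inputs of one fixed bandwidth and small multiples of one sinusoidal deformation. For $B<1$, the bound holds if and only if $q\ge2$.

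***Index Terms***— Deep convolutional neural networks, deformation stability, Sobolev space, B-spline frame, lower bound, random walk

## 1. INTRODUCTION

A feature extractor for classification should react only mildly when its input $f$ is replaced by a deformed copy $f(\cdot-\tau(\cdot))$. For the DCNNs of [1, 2], it was shown in [3] that the features change by at most a constant times $\|\tau\|_\infty\|\nabla f\|_2$, whatever the depth. The same paper constructs suitable frames from bounded uniform partitions of unity (BUPUs), with B-splines as the explicit example.

This estimate integrates over all positions, so its right-hand side grows with the size of the image. A classifier, however, often reads the feature vector at one position. One would like to bound the change of this vector by $\|\tau\|_\infty\|\nabla f\|_\infty$ and, more generally, to have a version of the estimate for each Lebesgue exponent $q$. B-spline networks look like a favorable case. All their filters have the same spatial envelope, and the energy in their layers decays exponentially.

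We show that, for splines of odd degree and upper frame bound one, no exponent $q\ne2$ admits a bound that is uniform in the depth, and we find the exact order of growth. The obstruction for $q>2$ is that the effect of a deformation spreads through the layers like a random walk. A suitable input keeps it away from the outputs until it reaches prescribed positions, where it is released over many layers. To construct such an input, we prove that the signals at finitely many well-separated nodes can be prescribed independently on any ball, up to positive factors and an arbitrarily small error.

### 1.1. Notation and definitions

We write $\chi_\xi(x):=e^{2\pi\mathrm i\langle\xi,x\rangle}$ and $\hat f(\xi):=\int f\chi_{-\xi}$. Convolution on $\mathbb R^d$ is denoted by $\star$, and $g^{\star t}$ is a $t$-fold convolution power. The unit vectors are $\mathbf e_j$, and $Q:=[-\frac12,\frac12]^d$. We set $\operatorname{sgn}z:=z/|z|$ and $\operatorname{sgn}0:=0$. *Bounded convergence* means pointwise convergence with a uniform bound.

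The space $W^{1,q}$ consists of all $f\in L^q(\mathbb R^d)$ with $\nabla f\in L^q$. A deformation is *admissible* if it is a bounded $C^1$ map $\tau:\mathbb R^d\to\mathbb R^d$ whose Jacobian matrix has entries bounded by $1/(2d)$. We put $\mathrm T_\tau f:=f(\cdot-\tau(\cdot))$.

Throughout, the spline degree $n=2s-1$ is odd. Outside Section 4, the constants $c,C>0$ and those implied by $\asymp$ depend only on $d$ and $n$, unless stated otherwise.

## 2. THE NETWORK ARCHITECTURE

Let $\varphi_1(t):=(\sin(\pi t)/(\pi t))^{2s}\ge0$. Its Fourier transform $\beta$ is the centered B-spline of degree $n$, which is positive on $(-s,s)$ and zero elsewhere. With $\varphi(x):=\prod_j\varphi_1(x_j)$, the integer translates of $\hat\varphi$ form a BUPU.

**Definition 1** (B-spline frame). *Let $\gamma:=(\sum_{l\in\mathbb Z^d}\hat\varphi(l)^2)^{-1/2}$ and $h_k:=\gamma\chi_k\varphi$. For $0<B\le1$, the B-spline frame is $\{\sqrt B\,h_k\}_{k\in\mathbb Z^d}$, with output filter $\sqrt B\,h_0$.*

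The function $B\sum_k|\hat h_k|^2$ is continuous, periodic, and positive. It equals $B$ at the origin and is at most $B$ by Lemma 4 below. Hence the frame is admissible in the sense of [3], with optimal upper bound $B$. The unscaled BUPU corresponds to $B=\gamma^{-2}$, which is $1$ for $n=1$ and $2^{-d}$ for $n=3$.

A path $p$ is a finite sequence of labels from $\mathbb Z^d\setminus\{0\}$. Its length is $|p|$, and $pk$ is $p$ followed by $k$. Define $\mathrm U[\emptyset]f:=f$ and

$$\mathrm Z[pk]f:=\mathrm U[p]f\star h_k,\qquad \mathrm U[pk]f:=|\mathrm Z[pk]f|.$$

By homogeneity, the features of the network with frame bound $B$ are

$$\mathrm S[p]f:=B^{(|p|+1)/2}\,\mathrm U[p]f\star h_0 .$$

For $m\in\{1,2,\dots,\infty\}$, let $\mathrm S_mf:=\{\mathrm S[p]f\}_{|p|\le m}$. We measure a family of functions by

$$\mathrm E_q(\{g_p\}):=\Big\|\Big(\sum_p|g_p|^2\Big)^{1/2}\Big\|_q .$$

Thus $\mathrm E_2$ is the norm used in [3], and $\mathrm E_\infty$ is the largest length of the feature vector at a single position.

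For admissible $\tau$ and $0\le\lambda\le1$, the map $x\mapsto x-\lambda\tau(x)$ is a diffeomorphism with Jacobian determinant at least $2^{-d}$. The argument of [3, Theorem 5], with Minkowski's inequality, therefore gives

$$\|\mathrm T_\tau f\|_q\le2^{d/q}\|f\|_q,\qquad\|\mathrm T_\tau f-f\|_q\le2^{d/q}\|\tau\|_\infty\|\nabla f\|_q\tag{1}$$

for $1\le q\le\infty$. Any failure of stability is thus caused by the network.

**Definition 2** (Stability constant). *$\Gamma_q(m,B)\in[0,\infty]$ is the smallest constant such that*

$$\mathrm E_q(\mathrm S_m\mathrm T_\tau f-\mathrm S_mf)\le\Gamma_q(m,B)\,\|\tau\|_\infty\|\nabla f\|_q$$

*for all $f\in W^{1,q}$ and all admissible $\tau$.*

The estimate of [3] gives $\Gamma_2\le2^{d/2}$. To state our result, let $\alpha:=1$ if $n=1$ and $\alpha:=2$ if $n\ge3$. For $\mu\ge1$, put

$$V(\mu):=\begin{cases}\sqrt\mu,&d<\alpha,\\ \mu/\log(e\mu),&d=\alpha,\\ \mu,&d>\alpha,\end{cases}\qquad\text{so that}\qquad\sum_{1\le t\le\mu}t^{-d/\alpha}\asymp\frac{\mu}{V(\mu)}.\tag{2}$$

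**Theorem 3** (Sharp stability constant). *Let $n$ be odd, $d\ge1$, $0<B\le1$, $1\le m\le\infty$, and $\mu:=\min\{m,(1-B)^{-1}\}$. Then*

$$\Gamma_q(m,B)\asymp\sqrt B\;V(\mu)^{\frac12-\frac1q},\qquad2\le q\le\infty,$$

*with the conventions $V(\infty)=\infty$ and $\infty^0=1$. For $1\le q<2$, we have $\Gamma_q(m,B)=\infty$.*

For example, take cubic splines, $B=1$, and $q=\infty$. The constant grows like $m^{1/4}$ for $d=1$, like $\sqrt{m/\log m}$ for $d=2$, and like $\sqrt m$ for $d\ge3$.

For finite $\mu$, Theorem 3 follows from (1), Theorems 5 and 10, and Proposition 11. The case $\mu=\infty$ follows by letting $m\to\infty$.

## 3. DEFORMATION STABILITY

The relevant random walk has the step density

$$K:=\sum_l\gamma\hat\varphi(l)\,h_l=\gamma^2\varphi\,\Pi,\qquad\Pi:=\sum_{l\in\mathbb Z^d}\hat\varphi(l)\chi_l=\sum_{j\in\mathbb Z^d}\varphi(\cdot+j).\tag{3}$$

The last identity is Poisson's formula. Hence $K\ge0$ and $\int K=\gamma^2\int_Q\Pi^2=1$.

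**Lemma 4.** *For $g\in L^q$ with $2\le q\le\infty$,*

$$\sum_{k\in\mathbb Z^d}|g\star h_k|^2\le K\star|g|^2 .\tag{4}$$

*Moreover, $0\le\hat K(\xi)\le\exp(-c\sum_j|\xi_j|^\alpha)$, and $K^{\star t}(x)\ge ct^{-d/\alpha}$ for $|x|\le c$ and $t\ge1$.*

*Proof.* For fixed $x$, the numbers $g\star h_k(x)$ are the Fourier coefficients of $y\mapsto\gamma\sum_jg(x-y-j)\varphi(y+j)$. By Cauchy–Schwarz, the squared modulus of this function is at most $\gamma^2\Pi(y)\sum_j|g(x-y-j)|^2\varphi(y+j)$. Integration over $Q$ and Parseval's identity give (4).

The density $K$ is the tensor power of an even probability density $K_1$. By (3), $\hat K_1$ is nonnegative and compactly supported, and it is less than $1$ away from the origin. Near the origin, $1-\hat K_1(\xi)\asymp|\xi|^\alpha$. Indeed, $\hat K_1(\xi)=(1-|\xi|)_+$ for $n=1$, and $K_1$ has finite variance for $n\ge3$. This gives the bound on $\hat K$ and $\int\hat K^t\ge ct^{-d/\alpha}$. Finally, $K^{\star t}(x)=\int\hat K(\xi)^t\cos(2\pi\langle\xi,x\rangle)\,\mathrm d\xi$, and for small $x$ the cosine is at least $1/2$ on the support of $\hat K$. □

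**Theorem 5** (Lipschitz bound). *Let $2\le q\le\infty$ and $\mu=\min\{m,(1-B)^{-1}\}<\infty$. For $f,g\in L^q$,*

$$\mathrm E_q(\mathrm S_mf-\mathrm S_mg)\le C\sqrt B\,V(\mu)^{\frac12-\frac1q}\|f-g\|_q .$$

*Proof.* Choose measurable $\vartheta_p$ with $|\vartheta_p|\le1$ and $\mathrm U[p]f-\mathrm U[p]g=\vartheta_p(\mathrm Z[p]f-\mathrm Z[p]g)$. For a function $u$, define $u_\emptyset:=u$ and $u_{pk}:=\vartheta_{pk}\,(u_p\star h_k)$. The linear operator

$$\mathcal Au:=\{B^{(|p|+1)/2}u_p\star h_0\}_{|p|\le m}$$

maps $f-g$ to $\mathrm S_mf-\mathrm S_mg$. Put $\rho_t:=\sum_{|p|=t}|u_p|^2$ and $\sigma_t:=\sum_{|p|=t}|u_p\star h_0|^2$. By (4),

$$\rho_{t+1}+\sigma_t\le K\star\rho_t .\tag{5}$$

Integrating and summing over $t$ gives $\mathrm E_2(\mathcal Au)\le\sqrt B\|u\|_2$.

For the endpoint $q=\infty$, let $\Phi(x):=\prod_j(1+|x_j|)^{-2s}$. Fix a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-s,s]^d$. Every function $z=v\star h_k$ satisfies $z=z\star(\chi_k\zeta)$. Consequently,

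$$|z|\le C\,\Phi\star|z|,\qquad|z|^2\le C\,\Phi\star|z|^2 .\tag{6}$$

For $\frac12\le r<1$, define $\Phi_r:=\Phi+\sum_{t\ge1}r^tK^{\star t}\star\Phi$. Then $\|\Phi_r\|_1\le C/(1-r)$ and $rK\star\Phi_r\le\Phi_r$. Thus (5) yields

$$\Phi_r\star\rho_{t+1}+\Phi_r\star\sigma_t\le r^{-1}\Phi_r\star\rho_t .\tag{7}$$

Take $r=1-1/(2\mu)$, so that $r^t\ge\frac12$ for $t\le\mu$. Lemma 4 and (2) show that $\Phi_r\ge c\,\mu V(\mu)^{-1}\Phi$. We apply (6), and then multiply (7) by $r^{t+1}$ and telescope:

$$\sum_tr^t\sigma_t\le C\frac{V(\mu)}{\mu}\sum_tr^{t+1}\Phi_r\star\sigma_t\le C\frac{V(\mu)}\mu\,\Phi_r\star\rho_0\le CV(\mu)\|u\|_\infty^2 .$$

We have $B^t\le2r^t$ for $t\le m$, because either $\mu=m$ or $B\le r$. Hence $\mathrm E_\infty(\mathcal Au)\le C\sqrt{BV(\mu)}\,\|u\|_\infty$. The Riesz–Thorin theorem for $\ell^2$-valued functions finishes the proof. □

At infinite depth, stability survives with a logarithmic loss.

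**Corollary 6.** *Let $0<B\le1$, $2\le q\le\infty$, $f\in W^{1,q}$, and let $\tau\neq0$ be admissible. With $\delta:=\|\tau\|_\infty$,*

$$\mathrm E_q(\mathrm S_\infty\mathrm T_\tau f-\mathrm S_\infty f)\le C\,\delta\,V\big(\log(e+1/\delta)\big)^{\frac12-\frac1q}\big(\|f\|_q+\|\nabla f\|_q\big).$$

*Proof.* Use the preceding notation with $g=0$ and $u=f$. Then $u_p=|\mathrm Z[p]f|$ for $p\ne\emptyset$. Since $\Phi\le C\,1_Q\star h_0$, (6) gives $u_p\le C\,1_Q\star u_p\star h_0$. Hence $\rho_t\le C\,1_Q\star\sigma_t$ for $t\ge1$.

Also, $\Phi_r\star1_Q\le C\Phi_r$ uniformly in $r$. So $c_1\Phi_r\star\rho_t\le\Phi_r\star\sigma_t$ for $t\ge1$, with $c_1\in(0,1)$ independent of $r$. Fix $r$ with $\lambda:=r^{-1}-c_1<1$. Then (6) and (7) give $\sigma_t\le C\lambda^t\Phi_r\star|f|^2$.

The layers beyond $m$ therefore contribute at most $C\lambda^{m/2}\|f\|_q$ to $\mathrm E_q(\mathrm S_\infty f)$. By (1), the same holds for $\mathrm T_\tau f$. Apply Theorem 5 and (1) to the remaining layers, with $m=\lceil C\log(e+1/\delta)\rceil$. □

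## 4. STEERING THE HIDDEN LAYERS

The response to a small perturbation depends on the input only through the phases $\operatorname{sgn}\mathrm Z[p]f$. For bounded $f$ and $u$, define $\mathrm U'[\emptyset](f;u):=u$. With $z:=\mathrm U'[p](f;u)\star h_k$, define

$$\mathrm U'[pk](f;u):=\begin{cases}\operatorname{Re}\big(\overline{\operatorname{sgn}\mathrm Z[pk]f}\;z\big)&\text{where }\mathrm Z[pk]f\ne0,\\|z|&\text{elsewhere.}\end{cases}$$

This expression is Lipschitz in $u$ for the supremum norm. Both it and $(\mathrm U[p](f+\varepsilon u)-\mathrm U[p]f)/\varepsilon$ are dominated by $|u|\star h_0^{\star|p|}$. Induction on $|p|$ and dominated convergence give two facts.

**(L1)** If $(f^\varepsilon-f)/\varepsilon\to u$ boundedly as $\varepsilon\downarrow0$, then $(\mathrm U[p]f^\varepsilon-\mathrm U[p]f)/\varepsilon\to\mathrm U'[p](f;u)$ boundedly.

**(L2)** Suppose that $\operatorname{sgn}\mathrm Z[\tilde p]f_i\to\theta_{\tilde p}$ a.e., with $|\theta_{\tilde p}|=1$ a.e., for all nonempty initial segments $\tilde p$ of $p$. Then $\mathrm U'[p](f_i;u)\to u_p$ a.e., where now

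$$u_\emptyset:=u,\qquad u_{pk}:=\operatorname{Re}\big(\overline{\theta_{pk}}\,(u_p\star h_k)\big).\tag{8}$$

We show that the phases in (8) can be chosen freely on the following sets of paths.

**Definition 7** (Separated tree). *A finite set $\mathcal T$ of paths is a separated tree if*

1. *it contains all initial segments of its elements,*
2. *every label $k$ that occurs satisfies $k_1>s$, and*
3. *$|k_1-\tilde k_1|>2s$ whenever $pk,\tilde p\tilde k\in\mathcal T$ and $p\ne\tilde p$.*

**Theorem 8** (Steering). *Let $\mathcal T$ be a separated tree, $\Omega\subset\mathbb R^d$ a ball, and $\theta_p\in L^2(\Omega)$ for $p\in\mathcal T\setminus\{\emptyset\}$. For every $\delta>0$, there are a real $f\in C_c^\infty(\mathbb R^d)$ and numbers $c_p>0$ such that*

$$\|c_p\mathrm Z[p]f-\theta_p\|_{L^2(\Omega)}<\delta\qquad\text{for all }p\in\mathcal T\setminus\{\emptyset\}.$$

The input will consist of distant sources that act on $\Omega$ through the algebraic tails of the filters. In order to have only finitely many constraints, we work on the cylinder $X:=\mathbb R\times(\mathbb R/R\mathbb Z)^{d-1}$ with an integer $R\ge2$. Functions on $X$ are periodic functions on $\mathbb R^d$, so the network acts on them. Integrals and Fourier transforms on $X$ use Lebesgue measure divided by $R^{d-1}$.

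Write $(\sin(\pi t)/\pi)^{2s}=\sum_{j\in\mathbb Z}\kappa_1(j)e^{2\pi\mathrm ijt}$. The coefficients are real, and they are nonzero exactly for $|j|\le s$. Put

$$\kappa(\xi):=\gamma\,\kappa_1(\xi_1)\prod_{j\ge2}\beta(\xi_j),\qquad\Xi:=\mathbb Z\times(R^{-1}\mathbb Z)^{d-1}.$$

Poisson's formula gives $G\star h_k(x)=\int_XG(y)H_k(x-y)\,\mathrm dy$ for $G\in L^1(X)$, with the bounded kernel

$$H_k(x)=x_1^{-2s}\sum_{\xi\in\Xi}\kappa(\xi-k)\chi_\xi(x).\tag{9}$$

For $p\in\mathcal T$, let $\Xi_p$ be the set of $\xi\in\Xi$ such that $\kappa(\xi-k)\ne0$ for some $k$ with $pk\in\mathcal T$. By Definition 7, these finite sets are pairwise disjoint and lie in $\{\xi_1>0\}$.

**Lemma 9.** *Let $\mathcal T$ be a separated tree. Given complex polynomials $P_\xi$, set*

$$Y_k(x):=\sum_{\xi\in\Xi}\kappa(\xi-k)\chi_\xi(x)P_\xi(x_1).\tag{10}$$

*There are real $f_D\in C_c(X)$ and numbers $c_{p,D}>0$ such that $c_{p,D}\mathrm Z[pk]f_D\to Y_k$ locally uniformly as $D\to\infty$, for all $pk\in\mathcal T$.*

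*Proof.* We use induction on the height $m$ of $\mathcal T$. There is nothing to prove for $m=0$. Constants may depend on $\mathcal T$, $R$, and the polynomials, but not on $D$.

*Step 1: every frequency can be excited.* We claim that for $p\in\mathcal T$ with $|p|<m$ and $\xi\in\Xi$, some real $F\in C_c(X)$ satisfies $\widehat{\mathrm U[p]F}(\xi)\ne0$.

Write $p=(k^1,\dots,k^t)$ and $k^{t+1}:=\xi$. Choose a real $u=u_0\in C_c(X)$ with $\hat u(k^1)\ne0$. This settles the case $t=0$. Otherwise, we choose phases along $p$ such that the successive functions $u_i$ from (8) satisfy $\hat u_i(k^{i+1})\ne0$.

Suppose that $\hat u_{i-1}(k^i)\ne0$. The continuous function $z:=u_{i-1}\star h_{k^i}$ is then not identically zero. Pick $y\in X$ and $|\omega|=1$ such that $g:=\operatorname{Re}(\overline{\omega\chi_{k^i}}\,z)$ does not vanish at $y$. For real $\lambda$, consider

$$Y(x):=\omega\chi_{k^i}(x)\Big(\lambda-(x_1-y_1)^2-\sum_{j\ge2}\sin^2\frac{\pi(x_j-y_j)}R\Big).$$

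This function has the form (10) with $k=k^i$, because $\kappa(0)\neq0$ and $\kappa(\pm\mathbf e_j/R)\ne0$ for $j\ge2$. We use the phase $\operatorname{sgn}Y$.

For $\lambda<0$, we get $u_i=-g$. For $\lambda>0$, we get $u_i=-g+2g1_{O_\lambda}$ a.e., where $O_\lambda$ is a neighborhood of $y$ that shrinks to $y$ as $\lambda\downarrow0$. For small $\lambda>0$, the two resulting values of $\hat u_i(k^{i+1})$ differ, so one of them is nonzero.

Different $i$ use disjoint frequency sets. The induction hypothesis, applied to the initial segments of $p$, therefore supplies inputs $f_D$ whose phases converge a.e. to the chosen ones. By (L1), (L2), and dominated convergence,

$$\lim_{D\to\infty}\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_X\big(\mathrm U[p](f_D+\varepsilon u)-\mathrm U[p]f_D\big)\chi_{-\xi}=\hat u_t(\xi)\ne0 .$$

So one of the inputs $f_D$ or $f_D+\varepsilon u$ proves the claim.

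*Step 2: choice of sources.* Fix an integer $N$ with $N>2s+\deg P_\xi$ for all $\xi\in\bigcup_p\Xi_p$, and let $N_p:=8^{m-|p|}N$. Let $I$ be the set of triples $(p,\xi,j)$ with $p\in\mathcal T$, $\xi\in\Xi_p$, and $2s\le j<N_p$. For real $F\in C_c(X)$ and $v\in(2,3)$, put

$$W(F,v):=\big(\widehat{\mathrm U[p]F}(\xi)\,v^{-j}\big)_{(p,\xi,j)\in I}\in\mathbb C^I .$$

These vectors generate $\mathbb C^I$ as a convex cone. Otherwise, some $\lambda\in\mathbb C^I\setminus\{0\}$ would satisfy

$$\operatorname{Re}\sum_{I}\lambda_{p,\xi,j}\,\widehat{\mathrm U[p]F}(\xi)\,v^{-j}\chi_{-\xi}(y)\ge0$$

for all $F$, $v$, and $y$, where the last factor comes from translating $F$ by $y$. This trigonometric polynomial in $y$ has mean zero, so it vanishes. Its frequencies $\xi$ satisfy $\xi_1>0$, and each belongs to only one $p$. Hence $\widehat{\mathrm U[p]F}(\xi)\sum_j\lambda_{p,\xi,j}v^{-j}=0$ for each pair $(p,\xi)$. Step 1 now forces $\lambda=0$, a contradiction.

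Thus $0$ is an interior point of the convex hull of finitely many vectors $W(F_i,v_i)$. After a small perturbation, the $v_i$ are distinct. The real-linear map $\mathcal La:=\sum_ia_iW(F_i,v_i)$ is onto and vanishes at some $a^0$ with positive entries. Fix a linear right inverse $\mathcal R$. Choose $\delta_0>0$ such that $a(z):=a^0+\mathcal Rz$ has positive entries on the closed polydisc $\mathbb D\subset\mathbb C^I$ of radius $\delta_0$. For $z\in\mathbb D$, consider the input

$$f:=\sum_ia_i(z)\,F_i(\cdot-\lfloor Dv_i\rfloor\mathbf e_1).$$

All estimates below are uniform in $z$.

Since $|\mathrm U[p]f|\le|f|\star h_0^{\star|p|}$ and $\int|y_1|^{1/2}h_0(y)\,\mathrm dy<\infty$, we have

$$\|\mathrm U[p]f\|_{L^1(X)}\le C,\qquad\int_{|y_1|\le D}|\mathrm U[p]f|\le CD^{-1/2}.\tag{11}$$

The modulus is additive on functions with disjoint supports, and compactly supported functions are dense in $L^1(X)$. Induction on $|p|$ therefore shows that

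$$\Big\|\mathrm U[p]f-\sum_ia_i(z)(\mathrm U[p]F_i)(\cdot-\lfloor Dv_i\rfloor\mathbf e_1)\Big\|_{L^1(X)}\to0\qquad(D\to\infty).\tag{12}$$

Define the moments and the near-field error by

$$M_{p,\xi,j}(z):=\int_{|y_1|\ge1}\mathrm U[p]f(y)\,\chi_{-\xi}(y)\Big(\frac D{y_1}\Big)^j\mathrm dy,\qquad\Delta_p:=\int_{|y_1|\le D}|\mathrm U[p]f(y)|\Big(\frac D{1+|y_1|}\Big)^{N_p}\mathrm dy .$$

The moments are continuous in $z$. By (12), dominated convergence, and $\xi_1\in\mathbb Z$, the contribution of $|y_1|>D$ to $M(z)$ tends to $\mathcal La(z)=z$. Hence

$$|M_{p,\xi,j}(z)-z_{p,\xi,j}|\le C\Delta_p+o(1).\tag{13}$$

*Step 3: the moments determine the next layer.* In the formula (9) for $H_k(x-y)$, replace $(x_1-y_1)^{-2s}$ by

$$1_{\{|y_1|\ge1\}}\sum_{j=2s}^{N_p-1}\binom{j-1}{2s-1}x_1^{j-2s}y_1^{-j}.$$

This changes the kernel by at most $C\varrho^{N_p}$, where $\varrho:=(1+|x_1|)/(1+|y_1|)$. For $|y_1|\ge2(1+|x_1|)$, this follows from the binomial series. Otherwise $\varrho\ge\frac13$, the original kernel is bounded, and the $j$-th term is at most $C\varrho^j$. With (11), we obtain for $pk\in\mathcal T$ and all $x$

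$$\Big|\mathrm Z[pk]f(x)-\sum_\xi\kappa(\xi-k)\chi_\xi(x)\sum_j\binom{j-1}{2s-1}\frac{M_{p,\xi,j}}{D^j}x_1^{j-2s}\Big|\le C(1+\Delta_p)\Big(\frac{1+|x_1|}D\Big)^{N_p}.$$

Let $M^*\in\mathbb C^I$ be the moments for which each inner sum equals $D^{1/2-N_p}P_\xi(x_1)$. Since $j<N_p$, we have $M^*=O(D^{-1/2})$.

Suppose that $\Delta_p\le1$ and that the moments belonging to $p$ agree with $M^*$. Then

$$\big|D^{N_p-1/2}\mathrm Z[pk]f(x)-Y_k(x)\big|\le CD^{-1/2}(1+|x_1|)^{N_p}.\tag{14}$$

In particular, $\mathrm U[pk]f(x)\le CD^{1/2}((1+|x_1|)/D)^{N_p}$. Since $N_{pk}=N_p/8$, Hölder's inequality and (11) give

$$\Delta_{pk}\le C\,(D^{-1/2})^{7/8}(D^{3/2})^{1/8}=CD^{-1/4}.\tag{15}$$

*Step 4: solving $M=M^*$.* Let $\operatorname{ret}$ retract each coordinate radially onto the disc of radius $\delta_0/2$. For large $D$, the continuous map

$$z\mapsto M^*-\operatorname{ret}(M(z)-z)$$

sends $\mathbb D$ into itself. By Brouwer's theorem, it has a fixed point $z$. Let $f_D$ be the corresponding input.

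For large $D$, we have $\Delta_\emptyset=0$. Whenever $\Delta_p=O(D^{-1/4})$, (13) shows that for large $D$ the retraction does not change the coordinates belonging to $p$. The fixed point equation then says that the moments belonging to $p$ agree with $M^*$. Hence (14) and (15) hold for the children of $p$. Proceeding down the finite tree gives (14) for all $pk\in\mathcal T$. □

*Proof of Theorem 8.* A nonempty path in $\mathcal T$ is determined by its last label. Let $\mathcal K$ be the set of these labels. We claim that the vectors

$$\big(\kappa(\xi-k)\chi_\xi(x)\,x_1^j\big)_{k\in\mathcal K},\qquad\xi\in\mathbb Z\times\mathbb Q^{d-1},\ j\ge0,$$

span a dense subspace of $L^2(\Omega)^{\mathcal K}$.

Suppose that $(g_k)\ne0$ is orthogonal to all of them, and let $k$ be the lexicographically largest label with $g_k\ne0$. Take $\xi_1=k_1+s$ and rational $\xi_i\in(k_i+s-1,k_i+s)$ for $i\ge2$. Then $\kappa(\xi-k)\ne0$, whereas $\kappa(\xi-\tilde k)\ne0$ requires $\tilde k\ge k$ in every coordinate. So the entire function $\widehat{1_\Omega g_k}$ vanishes at all these points, together with all its $\xi_1$-derivatives. This forces $g_k=0$, a contradiction.

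Choosing $R$ as a common denominator, we can thus approximate all $\theta_p$ simultaneously by functions of the form (10). Lemma 9 provides a real, bounded, continuous input with the required property. It is a bounded limit of real $C_c^\infty(\mathbb R^d)$ functions, and every $\mathrm Z[p]$ preserves bounded convergence. □

## 5. LOWER BOUNDS

We use only the deformations

$$\tau_\varepsilon(x):=-\varepsilon\cos(4\pi sx_1)\,\mathbf e_1,$$

which are admissible for small $\varepsilon>0$.

**Theorem 10** (Lower bound at fixed bandwidth). *Let $2\le q\le\infty$ and $\mu=\min\{m,(1-B)^{-1}\}<\infty$. There is a real Schwartz function $f\ne0$ with $\operatorname{supp}\hat f\subset[-7s,7s]^d$ and*

$$\liminf_{\varepsilon\downarrow0}\frac{\mathrm E_q(\mathrm S_m\mathrm T_{\tau_\varepsilon}f-\mathrm S_mf)}{\varepsilon}\ge c\sqrt B\,V(\mu)^{\frac12-\frac1q}\|f\|_q .$$

Bernstein's inequality gives $\|\nabla f\|_q\le C\|f\|_q$, so this proves the lower bound in Theorem 3. It also shows that the growth persists if $\|\tau\|_\infty\|\nabla f\|_q$ is replaced by $\|\tau\|_{C^r}\|f\|_{W^{r,q}}$, for any fixed order $r$.

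*Proof.* We repeatedly use that $L^q$-norms are lower semicontinuous under pointwise convergence.

*Step 1: the perturbation.* Fix a Schwartz function $\psi$ with $0\le\psi\le1=\psi(0)$ and spectrum in the unit ball. For $L\ge1$, let

$$\psi_L:=\psi(\cdot/L),\qquad f_L:=(4\pi s)^{-1}\psi_L\sin(4\pi sx_1).$$

Then $\|f_L\|_q\le CL^{d/q}$. The derivative of $\mathrm T_{\tau_\varepsilon}f_L$ at $\varepsilon=0$ is

$$u:=\cos(4\pi sx_1)\,\partial_1f_L=\tfrac12\psi_L+2\operatorname{Re}(\chi_{4s\mathbf e_1}b),\qquad b:=\tfrac14\psi_L-\tfrac{\mathrm i}{16\pi s}\partial_1\psi_L .$$

Let $\mathbb L:=\{1-s,\dots,s-1\}^d$, the set of lattice points where $\hat\varphi>0$. Comparing spectra gives, for $l\in\mathbb L$,

$$u\star h_0=\tfrac12\psi_L\star h_0,\qquad u\star h_{4s\mathbf e_1+l}=\chi_{4s\mathbf e_1}(b\star h_l),\qquad f_L\star h_{4s\mathbf e_1+l}=0 .\tag{16}$$

Let $N:=\lfloor c_0V(\mu)\rfloor$, where $c_0\in(0,\frac12]$ is fixed in Step 2. If $N=0$, then $f=f_1$ and the empty path prove the theorem.

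Assume from now on that $N\ge1$. Then $\mu\ge2$ and $B\ge1-1/\mu$, so $B^t\ge\frac14$ for $t\le\mu$. We only use paths of length at most $\mu$. It therefore suffices to prove the estimate for these paths with all powers of $B$ omitted.

*Step 2: places and times of release.* Put $\ell:=(N/c_0)^{1/d}$, $A:=Q+\ell\mathbb Z^d$, and $t_0:=\lfloor\mu/N\rfloor$. The Fourier coefficients of $1_A$ are bounded by $\ell^{-d}$. Lemma 4 gives

$$K^{\star t}\star1_A\le\ell^{-d}\sum_{j\in\mathbb Z^d}\hat K(j/\ell)^t\le C(\ell^{-d}+t^{-d/\alpha}).$$

Since $t_0\ge\mu/(2c_0V(\mu))$, we have $t_0^{-d/\alpha}N/V(N)\le2c_0$ in each of the three cases of (2). Thus, for sufficiently small $c_0$,

$$\sum_{i=1}^NK^{\star it_0}\star1_A\le Cc_0\le\tfrac14 .\tag{17}$$

Let $A_t:=A$ if $t_0$ divides $t$, and $A_t:=\emptyset$ otherwise. Define

$$v_1:=K\star\psi_L,\qquad v_{t+1}:=K\star(1_{A_t^c}v_t).$$

This describes a random walk that is removed on $A$ every $t_0$ steps. We have $0\le v_t\le1$. For $1\le i\le N$, (17) gives

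$$v_{it_0}=K^{\star it_0}\star\psi_L-\sum_{1\le j<i}K^{\star(i-j)t_0}\star(1_Av_{jt_0})\ge K^{\star it_0}\star\psi_L-\tfrac14 .$$

As $L\to\infty$, $K^{\star it_0}\star\psi_L-\psi_L\to0$ uniformly. Fix $L$ so large that all these $v_{it_0}$ are at least $\frac12$ on the ball $|x|\le cL$, and that the union $A'$ of the cubes of $A$ inside this ball has measure at least $cL^d/N$. Since $h_0\ge0$,

$$(1_Av_{it_0})\star h_0\ge\tfrac12\int_{[0,1/2]^d}h_0\qquad\text{on }A',\quad1\le i\le N.\tag{18}$$

*Step 3: phases that produce this walk.* The square wave $\operatorname{sq}(t):=\operatorname{sgn}\cos(2\pi t)$ has mean zero and Fourier coefficients $\varsigma_j=\frac2{\pi j}\sin\frac{\pi j}2$ for $j\neq0$. The sum of $2\varsigma_j^2$ over all odd $j>0$ is $1$. Choose a finite set $\mathbb J$ of such $j$ for which $\lambda:=\sum_{j\in\mathbb J}2\varsigma_j^2$ satisfies $\lambda^{Nt_0}\ge\frac12$.

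Consider words $w$ of length $1\le|w|\le Nt_0$ whose first letter is some $l\in\mathbb L$ and whose later letters are pairs $(j,l)\in\mathbb J\times\mathbb L$. Number the words by distinct positive integers $\iota(w)$, and set $\nu_w:=2^{\iota(w)}\nu$ for a large integer $\nu$. Assign a path to each word as follows. A first letter $l$ gives the label $4s\mathbf e_1+l$. Appending $(j,l)$ to $w$ appends the label $j\nu_w\mathbf e_1+l$.

Because $j$ is odd, the numbers $j\nu_w$ are distinct multiples of $\nu$. For large $\nu$, these paths and $\emptyset$ therefore form a separated tree $\mathcal T$. We index its nonempty paths by the words, and we prescribe

$$\mathfrak s_w:=1_{A_{|w|}}+1_{A_{|w|}^c}\operatorname{sq}(\nu_wx_1),\qquad\theta_l:=\chi_{4s\mathbf e_1}\mathfrak s_l,\qquad\theta_{w(j,l)}:=\chi_{j\nu_w\mathbf e_1}\mathfrak s_{w(j,l)} .$$

By (16), the solution of (8) is $u_w=\mathfrak s_wb_w^\nu$, where

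$$b_l^\nu=\operatorname{Re}(b\star h_l),\qquad b^\nu_{w(j,l)}=\operatorname{Re}\big((\chi_{-j\nu_w\mathbf e_1}\mathfrak s_wb_w^\nu)\star h_l\big).$$

A bounded periodic function of $\nu x_1$ converges weak-$*$ to its mean as $\nu\to\infty$. By induction on $|w|$, the functions $b_w^\nu$ therefore converge boundedly to limits $b_w$, and

$$b_{w(j,l)}=\varsigma_j\,(1_{A_{|w|}^c}b_w)\star\operatorname{Re}h_l,\qquad u_w\star h_0\to(1_{A_{|w|}}b_w)\star h_0\quad\text{pointwise}.$$

Introduce the weights $\omega_l:=\gamma\hat\varphi(l)$ and $\omega_{w(j,l)}:=2\varsigma_j\omega_l\omega_w$. We have $\sum_l\omega_l^2=1$, and $\sum_l\omega_lh_l=K$ is real. Hence, by induction on $t$,

$$\sum_{|w|=t}2^{-t}\omega_w^2=\tfrac12\lambda^{t-1}\le1,\qquad\sum_{|w|=t}\omega_wb_w=\tfrac14\lambda^{t-1}v_t .$$

Cauchy–Schwarz yields

$$\sum_{|w|=t}2^t\,|(1_{A_t}b_w)\star h_0|^2\ge\tfrac1{64}\,|(1_{A_t}v_t)\star h_0|^2 .$$

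By (18), the sum of the left-hand side over $t=t_0,2t_0,\dots,Nt_0$ is at least $cN$ on $A'$. We can thus fix $\nu$ such that

$$\Big\|\Big(\sum_w2^{|w|}|u_w\star h_0|^2\Big)^{1/2}\Big\|_q\ge cN^{\frac12-\frac1q}L^{d/q}.\tag{19}$$

*Step 4: the input.* Apply Theorem 8 on an increasing sequence of balls and pass to a subsequence. This gives real $g_i\in C_c^\infty$ with $\operatorname{sgn}\mathrm Z[p]g_i\to\theta_p$ a.e. for all nonempty $p\in\mathcal T$.

Convolve each $g_i$ with a real Schwartz function whose Fourier transform equals $1$ on $[-6s,6s]^d$ and is supported in $[-7s,7s]^d$. This changes none of these $\mathrm Z[p]g_i$, because the first-layer filters of $\mathcal T$ have spectrum in $[-6s,6s]^d$.

Set $f:=f_L+\eta g_i$ with $\eta>0$. By (16), $\mathrm Z[p]f=\eta\,\mathrm Z[p]g_i$ for nonempty $p\in\mathcal T$, so the phases do not depend on $\eta$. Moreover,

$$(\mathrm T_{\tau_\varepsilon}f-f)/\varepsilon\to u+\eta\cos(4\pi sx_1)\,\partial_1g_i$$

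boundedly. Let $\varepsilon\downarrow0$, then $\eta\downarrow0$, then $i\to\infty$. By (L1) and (L2),

$$\varepsilon^{-1}(\mathrm U[p]\mathrm T_{\tau_\varepsilon}f-\mathrm U[p]f)\star h_0\to u_p\star h_0\qquad\text{pointwise},\quad p\in\mathcal T .$$

For real inputs, replacing a label $k$ by $-k$ leaves $\mathrm U[p]$ unchanged, since $h_{-k}=\overline{h_k}$. Each $p\in\mathcal T$ thus accounts for $2^{|p|}$ equal features. These groups of paths are disjoint, because all labels in $\mathcal T$ have $k_1>0$.

Finally, $\|f\|_q\to\|f_L\|_q\le CL^{d/q}$ as $\eta\downarrow0$, and $N\asymp V(\mu)$. So (19) proves the theorem for large $i$ and then small $\eta$. □

The lower bound concerns the limit $\varepsilon\downarrow0$ and does not quantify how small $\varepsilon$ must be. For $B=1$ and $q>2$, it shows that the logarithmic factor in Corollary 6 cannot be replaced by a constant. We do not claim that this factor is optimal.

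### 5.1. Exponents below two

For $q<2$, the first layer is already unstable.

**Proposition 11.** *If $1\le q<2$ and $m\ge1$, then $\Gamma_q(m,B)=\infty$.*

*Proof.* For $g\in C_c^1(\mathbb R^d)$, let $g^\delta:=\delta^{-d/2}g(\cdot/\delta)$. For small $\delta$, this function is supported in $Q$. Apply Parseval's identity to $y\mapsto g^\delta(y)(h_0(x-y)-h_0(x))$. It shows that the sequences $(|g^\delta\star h_k(x)|)_k$ and $(h_0(x)|\widehat{g^\delta}(k)|)_k$ have $\ell^2$-distance $O_g(\delta)$, uniformly in $x$. Also, $\sum_{k\ne0}|\widehat{g^\delta}(k)|^2\to\|g\|_2^2$. Consequently,

$$\Big(\sum_{|p|=1}|\mathrm S[p]g^\delta|^2\Big)^{1/2}\to B\,\|g\|_2\;h_0\star h_0\qquad\text{pointwise as }\delta\downarrow0 .$$

Choose $f\in C_c^\infty$ and an admissible $\tau$ with $\|\mathrm T_\tau f\|_2\ne\|f\|_2$, for instance a local dilation. Then $\tilde\tau:=\delta\tau(\cdot/\delta)$ is admissible and $\mathrm T_{\tilde\tau}f^\delta=(\mathrm T_\tau f)^\delta$. By Fatou's lemma, $\mathrm E_q(\mathrm S_m\mathrm T_{\tilde\tau}f^\delta-\mathrm S_mf^\delta)$ stays bounded away from zero. On the other hand, $\|\tilde\tau\|_\infty\|\nabla f^\delta\|_q$ is proportional to $\delta^{d/q-d/2}$, which tends to zero. □

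## 6. RELATION TO PRIOR WORK

Deformation stability was established for wavelet scattering in [1], for general frames and bandlimited inputs in [2], and for Sobolev inputs in [3]. Nicola and Trapasso [4] located the critical Hölder regularity of the deformation for wavelet networks. Getter and Trapasso [5] found the sharp Sobolev order for a class of Parseval wave-packet networks in the plane, which is $H^1$ for uniform coverings. All these results measure features in $L^2$. The lower bounds in [4, 5] send the frequency of the input to infinity. In Theorem 10, the bandwidth and the shape of the deformation are fixed, and the growth is due to depth.

Chua, Hirn, and Little [6] treat exponents $1\le q\le2$ for nonwindowed wavelet scattering of finite depth. They use a different feature norm and obtain upper bounds with depth-dependent constants. We know of no earlier matching bounds for $\mathrm E_q$ with $q\ne2$.

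Several ingredients are classical. Inequality (4) is the periodization argument from Littlewood–Paley theory for intervals of equal length, and Proposition 11 adapts the standard counterexample for $q<2$ in that theory; see [7]. The energy decay in Corollary 6 is a local version of the argument of Czaja and Li [8]. The function $V$ has the order of the expected range of a lattice random walk with finite variance or with Cauchy tails [9, 10], although the proofs do not use this. Theorem 8 is similar in spirit to superoscillation [11] and to local approximation by distant data for nonlocal equations [12]. Those results are linear, whereas here all nodes of a nonlinear cascade are controlled at once.

Our proofs use the positivity of $\varphi$ and the algebraic tails in (9). They do not cover splines of even degree or BUPUs with infinitely smooth windows.
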